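# Beyond Eventual Learning: How Fast Society Learns a Continuous State, With or Without a Planner

Claude

*Autonomous unpublished manuscript*

**Abstract.** When observational learning succeeds, how long does it take, and could a planner make it much faster? I study the sequential model with a state in $\mathbb R^d$ that has a regular prior density, finitely many actions, and intermediate preferences whose stakes are proportional to the distance from indifference. I attach a rate to the excludability condition of Kartik, Lee, Liu, and Rappoport (2024): $r(q)$ is the distance at which a signal event of probability $q$ separates states. If the rate is sharp, meaning that no event does substantially better, then agent $n$ errs with probability of order $r(1/n)$ and has expected loss of order $r(1/n)^2$. These orders are the same in equilibrium and under a planner's optimal policy for any fixed discount factor below one. Selfish agents who see only their immediate predecessor do as well, up to a constant factor. There are two applications: (i) in one dimension, for symmetric log-concave noise with unbounded hazard rate, the loss has the order of the squared expected gap between the two highest of $n$ signals; and (ii) in any dimension, for log-concave noise with tails $\exp(-\Theta(\|s\|^p))$, $p>1$, it has order $(\log n)^{-2(p-1)/p}$.

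**Keywords:** social learning; speed of learning; excludability; optimal experimentation; intermediate preferences; location-shift information.

## 1. Introduction

In the model of Banerjee (1992) and Bikhchandani, Hirshleifer, and Welch (1992), agents choose one at a time, each guided by a private signal and by earlier choices. Kartik, Lee, Liu, and Rappoport (2024), henceforth KLLR, show that with many states society learns to act correctly under a joint condition on preferences and information, *excludability*. It asks that a single signal be able to displace any wrong action. It holds in standard multi-dimensional environments where beliefs are not unbounded. KLLR leave the speed of learning open.

This paper asks how long learning takes and whether selfishness is responsible for the delay. Consider consumers who each buy one of $d\ge2$ products. The vector of qualities is normally distributed, and each consumer observes it with normal noise. Excludability holds, so the best product eventually prevails. If signals were pooled, about $1/\epsilon$ consumers would bring the expected loss down to $\epsilon$. I show that observational learning needs $\exp(\Theta(1/\epsilon))$ consumers.

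The usual explanation for slow learning is that agents ignore what their actions teach others. So let a planner dictate how each consumer maps her signal into a purchase, with the aim of maximizing discounted welfare. The planner can order experiments, and can even use purchases as a code. Still, for any fixed discount factor below one, her optimal policy also needs $\exp(\Theta(1/\epsilon))$ consumers.

**The rate of excludability.** Excludability puts no restriction on how rare the displacing signals are. I say that it holds *at rate $r$* if, for each pair of actions, some signal event of probability $q$ discriminates between states at distance $r(q)$ from the indifference boundary. The rate is *sharp* if no event of that probability discriminates at a much finer scale. Both conditions concern one signal.

Theorem 1 treats finite action sets, regular prior densities, and preferences with hyperplane boundaries and linear stakes. At a sharp rate, agent $n$'s error probability has order $r(1/n)$ and her loss has order $r(1/n)^2$. Society thus locates the boundary only as precisely as one signal of rarity $1/n$ does. Given the rate, the dimension, the number of actions, and the prior affect only constants.

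**Planners and memory.** The theorem applies to all behavior with *bounded experimentation*. This means that, after any history, the total payoff that agents are expected to sacrifice is at most a fixed multiple of the value of learning the state. Equilibrium has this property, and so does the optimum of any discounting planner. Theorem 2 shows that selfish agents attain the same upper bound along any chain of observation. Perfect recall and a benevolent planner together therefore gain at most a constant factor over selfish agents who see one action each.

**One dimension.** For symmetric log-concave noise with unbounded hazard rate, $r(1/n)$ has the order of the expected gap between the two highest of $n$ signals (Proposition 1). The loss has order $n^{-2}$ for uniform noise and $1/\log n$ for normal noise.

**Many dimensions.** KLLR prove learning for subexponential location-shift information. For log-concave noise with tail exponent $p>1$, Proposition 2 gives the exact order of the loss, $(\log n)^{-2(p-1)/p}$, in every dimension. With normal noise, two actions, and a bounded state space, a weaker logarithmic lower bound also holds for curved, algebraic boundaries (Proposition 3).

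**Methodology.** The difficult part is the lower bound. With several dimensions, or with a planner, strategies need not be cutoff rules, and the public belief has no useful order or parametrization. The proof does not follow the belief. It shows that society rarely changes its action, at every time scale at once (Theorem 3). It then shows that the law of a history with so few changes varies slowly with the state (Lemma 2). Such a history cannot separate nearby states on opposite sides of a boundary.

**Related literature.** Whether society learns is studied by Smith and Sørensen (2000) and Acemoglu, Dahleh, Lobel, and Ozdaglar (2011) for two states. Arieli and Mueller-Frank (2021), KLLR, and Chen (2026) study many states.

The work on speed in this model that I know of concerns two states. Hann-Caruthers, Martynov, and Tamuz (2018) show that with normal signals the public log-likelihood ratio grows like $\sqrt{\log n}$. Their division of the history into runs and upsets is a precursor of the counting used here. Rosenberg and Vieille (2019) characterize when the expected number of mistakes is finite. Under mild conditions, their criterion is unchanged if only the last action is observed. Lobel, Acemoglu, Dahleh, and Ozdaglar (2009) give rates on networks.

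The planner is that of Smith, Sørensen, and Tian (2021). Brandl, Huang, and Jain (2026) prove a limit on what disclosure and transfers can achieve with two states. The closest antecedent in spirit is Vives (1993, 1997). He finds that both market and optimal learning are slow in a linear-normal model with continuous actions observed with noise. Larson (2015) obtains a logarithmic rate for a different reason: agents see only a summary of past continuous actions. Finiteness of the action set matters here, since continuous actions can reveal signals (Lee, 1993).

The upper bounds quantify the improvement principle of Banerjee and Fudenberg (2004), Acemoglu et al. (2011), and KLLR. Bounding the Fisher information of a coarse message through the tails of the score is an idea from distributed estimation (Barnes, Han, and Özgür, 2020).

## 2. Model

The state $\omega$ lies in an open convex set $\Omega\subseteq\mathbb R^d$. Its prior density $f$ is *regular*: it is continuous and strictly positive on $\Omega$, and $f(\omega)\le Ce^{-c\|\omega\|}$. Normal and uniform priors qualify. Agents $n=1,2,\dots$ receive signals $s_n$ that are independent and identically distributed given $\omega$.

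**Preferences.** Agents share a finite action set $A$ and a utility function $u(a,\omega)$. No action is optimal in every state. Write $v_{ab}=u(a,\cdot)-u(b,\cdot)$. For all $a\ne b$ there is a hyperplane, with signed distance function $y_{ab}$, such that $v_{ab}$ has the sign of $y_{ab}$ and
$$c\,|y_{ab}(\omega)|\le |v_{ab}(\omega)|\le C\,|y_{ab}(\omega)|.\tag{1}$$
These are KLLR's intermediate preferences, with linear stakes. Examples are quadratic loss, $u(a,\omega)=-\|a-\omega\|^2$, and product choice, $u(a,\omega)=\omega_a$.

The regret of an action is $\rho(a,\omega)=\max_b u(b,\omega)-u(a,\omega)$. Agent $n$'s *loss* and *mistake probability* are
$$L_n=\mathbb E\,\rho(a_n,\omega),\qquad M_n=\mathbb P(\rho(a_n,\omega)>0).$$

**Protocols.** A *protocol* specifies each agent's possibly random action as a function of her signal and all earlier actions. Let $\mathbb E_t$ denote expectation given $a_1,\dots,a_t$. Define
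$$G_t=\min_a\mathbb E_t\,\rho(a,\omega),\qquad I_t=G_t-\mathbb E_t\Big[\min_a\mathbb E[\rho(a,\omega)\mid a_1,\dots,a_t,s_{t+1}]\Big].$$
At the public belief, $G_t$ is the value of learning the state and $I_t$ is the value of one signal. Agent $t+1$'s *sacrifice* is her expected regret in excess of the least she could attain:
$$S_{t+1}=\mathbb E_t\,\rho(a_{t+1},\omega)-(G_t-I_t)\ge0.$$

**Definition 1.** A protocol has *$H$-bounded experimentation* if $\mathbb E_t\sum_{k>t}S_k\le H\,G_t$ almost surely, for every $t\ge0$.

Equilibrium of the usual game is the case $H=0$.

**The planner.** A planner with discount factor $\delta\in(0,1)$ chooses a protocol to minimize $\sum_n\delta^{n-1}L_n$. She faces no incentive constraints.

**Lemma 1.** *Every optimal protocol of the planner has $H$-bounded experimentation with $H=\delta/(1-\delta)$.*

Throughout, $c$ and $C$ are positive constants that depend only on the prior, preferences, information, and $H$. They may change from line to line. I write $x\asymp x'$ for $cx'\le x\le Cx'$.

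## 3. A Characterization of the Speed of Learning

### 3.1. The Rate of Excludability

A *test* is a measurable function $\psi$ from signals to $[0,1]$. Its *power* is $\pi(\omega)=\mathbb E[\psi(s)\mid\omega]$. A *rate* is a function $r:(0,1]\to(0,\infty)$ such that $r(q)$ and $q/r(q)$ are nondecreasing and $r(q)\to0$ as $q\to0$. Write $r_n=r(1/n)$, and note that $r_{2n}\le r_n\le 2r_{2n}$.

**Definition 2.** *Excludability holds at rate $r$* if for all $a\ne b$ and $q\in(0,1/2]$ there is a test whose power satisfies, with $y=y_{ab}(\omega)$,
$$\pi(\omega)\le q\,e^{-|y|/r(q)}\ \text{ if }y<0,\qquad \pi(\omega)\ge q\,\big(2-e^{-y/r(q)}\big)\ \text{ if }y>0.\tag{2}$$
The rate is *sharp* if there is a constant $C$ such that the power of every test is locally Lipschitz and, at almost every $\omega$ with $\pi(\omega)>0$,
$$\|\nabla\pi(\omega)\|\le C\,\frac{\pi(\omega)}{r(\pi(\omega))}.\tag{3}$$

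Condition (2) provides an event of probability $q$ whose likelihood changes by a constant factor within distance $r(q)$ of the boundary. As $q\to0$, the event becomes overwhelming evidence that $a$ is better than $b$, which gives KLLR's excludability. Condition (3) says that no equally likely event reacts much faster to the state.

### 3.2. Equilibrium, Planners, and Networks

**Theorem 1.** *In the model of Section 2, suppose excludability holds at a sharp rate $r$. Then every protocol with $H$-bounded experimentation satisfies, for all $n$,*
$$M_n\asymp r_n\qquad\text{and}\qquad L_n\asymp r_n^2.$$
*In particular, this holds in every equilibrium and under every optimal protocol of a planner with discount factor $\delta<1$, with constants that may depend on $\delta$. The upper bounds do not require sharpness.*

For the upper bounds, observe that by date $n$ society has had the chance to use signals of rarity $1/n$. These displace any action that is wrong by a margin much larger than $r_n$. The lower bounds say that the many ordinary signals add no more than a constant factor. Section 5 explains why.

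The upper bounds need very little observation. In the next result only, each agent sees the actions of an arbitrary fixed set of predecessors.

**Theorem 2.** *Suppose excludability holds at rate $r$. In any equilibrium on any deterministic network, consider a chain of $k$ agents in which each observes the one before her. The last agent's loss is at most $Cr_k^2$.*

**Corollary 1.** *Suppose the rate is sharp, and fix $\delta<1$. If selfish agents observe only their immediate predecessor, then agent $n$'s loss is at most a constant times her loss under the planner's optimal protocol with the full history.*

*Remark 1.* Coarse actions alone do not cause the lower bound. Take normal information and a bounded $\Omega$. Let agent $j^2$ use her action to report the sign of coordinate $j$ (modulo $d$) of her signal, and let everyone else best respond. The reporters are "guinea pigs," as in Sgroi (2002). The average loss of the first $n$ agents is then $O(n^{-1/2})$; see Appendix C. No discounting planner is willing to keep paying for such reports.

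## 4. Applications

Both applications concern location-shift information: $s=\omega+\xi$, where the noise $\xi$ has a log-concave density $g$.

### 4.1. Speed in a One-Dimensional World

Let $d=1$. Condition (1) is then a quantitative form of single-crossing differences. Let $F$ be the distribution function of the noise, and let $\gamma_n$ be the expected difference between the highest and second-highest of $n$ signals.

**Proposition 1.** *Suppose $g$ is symmetric and log-concave, and its hazard rate $g/(1-F)$ is unbounded. Under bounded experimentation, $M_n\asymp\gamma_n$ and $L_n\asymp\gamma_n^2$ for $n\ge2$.*

For noise with full support, the hazard-rate condition is KLLR's directionally unbounded beliefs. Some examples follow.

| Noise density | Order of $M_n$ | Order of $L_n$ |
|---|---|---|
| uniform | $n^{-1}$ | $n^{-2}$ |
| $\propto(1-s^2)^{\alpha-1}$ on $(-1,1)$, $\alpha\ge1$ | $n^{-1/\alpha}$ | $n^{-2/\alpha}$ |
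| normal | $(\log n)^{-1/2}$ | $(\log n)^{-1}$ |

KLLR note that their condition resembles the one in Milgrom's (1979) study of large auctions. There the extreme signals matter because the highest bidder sets the price. Proposition 1 shows that they also govern the precision of social learning, even for a planner who is free to draw on all the others.

### 4.2. Speed in a Multi-Dimensional World

**Proposition 2.** *Let $d\ge1$. Suppose $g$ is log-concave and, for some $p>1$,*
$$c\|s\|^p-C\le-\log g(s)\le C\|s\|^p+C\quad\text{for all }s.$$
*Under bounded experimentation, for $n\ge2$,*
$$M_n\asymp(\log n)^{-(p-1)/p}\qquad\text{and}\qquad L_n\asymp(\log n)^{-2(p-1)/p}.$$

Normal information with any nonsingular covariance matrix is the case $p=2$. It gives the claims about product choice in the introduction. The exponent vanishes as $p\downarrow1$, which is where KLLR's subexponential condition fails.

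Could society learn quickly under preferences that are not intermediate? Excludability may then fail, but that does not settle the question, because learning can occur at a given prior without it (Chen, 2026). The next result rules out polynomial speed for a large class of two-action problems. It does not assume (1).

**Proposition 3.** *Let $\Omega$ be bounded, information normal, and $A=\{a,b\}$. Suppose $v_{ab}$ is a polynomial that changes sign on $\Omega$ and has nonzero gradient at each of its zeros in the closure of $\Omega$. Under bounded experimentation, $M_n\ge c/\log n$ and $L_n\ge c/(\log n)^2$ for $n\ge2$.*

## 5. Theorem 1 and a General Bound on Switching

A *switch* is a date $t\ge2$ with $a_t\ne a_{t-1}$. For an integer $T\ge1$, define the *$T$-separated switches* as follows: $\tau_1$ is the first switch, and $\tau_{k+1}$ is the first switch strictly after date $\tau_k+T$. Let $N_T$ be their total number over the infinite horizon.

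**Theorem 3.** *Suppose excludability holds at rate $r$ and experimentation is bounded. For all integers $T'\ge T\ge1$ and all $k\ge4$,*
$$\mathbb P(N_T\ge k)\le C\,\frac{T'}{T}\,\frac{r_T}{k}+C\,\frac{r_T^{1/2}\,r_{T'}^{5/6}}{\sqrt k}.$$

The idea is that each switch uses up part of a limited budget. Either one of the two actions involved was costly, or society was close to indifferent between them. In the second case, the next $T$ signals are valuable, and that value is either collected or sacrificed. All of these amounts are charged to $G_t$. Many switches are therefore possible only if the state is very close to a boundary.

The second term comes from the presence of several boundaries. When two actions are almost equivalent, a planner can use them as a cheap language for learning about a different comparison. The free parameter $T'$ records that little is at stake in those other comparisons after $T'$ periods.

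The other half of the argument is statistical and makes no assumption on behavior. Let $T_i$ be the least positive integer with $r_{2T_i}\le2^{-i}r_2$. Then $T_0=1$ and $r_{2T_i}\asymp2^{-i}$. Given $n$, let $m$ be the least index with $T_m\ge n$, so that $2^{-m}\asymp r_n$.

**Lemma 2.** *Assume (3). Take any protocol, action $a$, date $n$, and numbers $k_0,\dots,k_{m-1}\ge1$. Let $\mathcal E$ be the event that, for each $i<m$, at most $k_i$ of the $T_i$-separated switches occur by date $n$. Then $\omega\mapsto\mathbb P(\mathcal E,\ a_n=a\mid\omega)$ is Lipschitz with constant*
$$C\Big(4^m+\sum_{i<m}4^ik_i\Big)^{1/2}.$$

To see how the two results combine, consider only the longest time scale and the first term in Theorem 3. Histories with at most $k$ switches cannot resolve a band of width $r_n/\sqrt k$ around the boundary. Histories with more switches have probability of order at most $r_n/k$. For large $k$, they are too rare to cover the band, so mistakes occur there. Appendix A runs this comparison at all scales together.

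## 6. Concluding Remarks

For the environments studied here, a property of a single signal determines the order of the speed of learning, both in equilibrium and for a discounting planner. I close with three limits of the analysis.

First, the constants depend on the discount factor. The results describe large $n$ at a fixed $\delta$, and they allow substantial gains from planning at early dates.

Second, sharpness is a real restriction. It fails, for example, when one tail of the noise is much thinner than the other. The upper bounds then remain valid, but I do not have a matching lower bound.

Third, the lower bound assumes that the whole history is public. On other networks, isolated agents can serve as guinea pigs without any sacrifice on their part. Theorem 2 is only a guarantee for such networks.

# Appendices

Appendix A proves Theorems 1–3 and Lemma 2. Appendix B proves the propositions. Appendix C proves Lemma 1 and Remark 1.

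## A. Backbone Results

Let $y_1,\dots,y_K$ be signed distances to the distinct hyperplanes in (1). For $\lambda>0$ define
$$z=\min_h|y_h|,\qquad w_\lambda=z\min\{1,z/\lambda\},\qquad \Psi_\lambda=\sum_h|y_h|e^{-|y_h|/\lambda}.$$
By the bound on $f$, each $y_h$ has a bounded density, and each nonparallel pair $(y_h,y_{h'})$ has a bounded joint density. Hence $\mathbb P(z\le x)\le Cx$ and $\mathbb E\Psi_\lambda\le C\lambda^2$.

A mistake costs at least $cz$, so $M_n\le Cx+CL_n/x$ for every $x>0$. Therefore
$$M_n^2\le CL_n.\tag{4}$$
To prove Theorem 1, it is thus enough to show that $L_n\le Cr_n^2$ and $M_n\ge cr_n$.

### A.1. Two Basic Inequalities

Stopping times refer to the action history and may be infinite. Set $G_\infty=0$. The process $G_t$ is a nonnegative supermartingale, since it is a minimum of nonnegative martingales. Put
$$\Delta_t=G_t-\mathbb E_tG_{t+1}\ge0,\qquad X_t(a)=\mathbb E_t\,\rho(a,\omega)-G_t\ge0.$$
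The definitions give
$$I_t+\mathbb E_tX_{t+1}(a_{t+1})=\Delta_t+S_{t+1},\qquad \mathbb E_tX_{t+1}(a_t)=X_t(a_t)+\Delta_t.$$
For any stopping time $\tau$, we have $\mathbb E\sum_{t\ge\tau}\Delta_t\le\mathbb EG_\tau$. Bounded experimentation gives $\mathbb E\sum_{t\ge\tau}S_{t+1}\le H\,\mathbb EG_\tau$. Together these yield the *budget inequality*
$$\mathbb E\sum_{t\ge\tau}\big[\Delta_t+I_t+X_{t+1}(a_{t+1})+X_{t+2}(a_{t+1})\big]\le C\,\mathbb EG_\tau.\tag{5}$$

Next, fix $q\le1/2$ and let $\lambda=r(q)$. With $v=v_{ab}$ and $y=y_{ab}$, the test in (2) satisfies the *test inequality*
$$v\pi\ \ge\ q\big[v+|v|(1-e^{-|y|/\lambda})\big]\ =\ q\big[2v^+-|v|e^{-|y|/\lambda}\big].\tag{6}$$

Let $b$ attain the minimum in $G_t$, and take $a\ne b$. An agent could choose $a$ with probability $\psi(s_{t+1})$ and $b$ otherwise. So $I_t\ge\mathbb E_t[v_{ab}\pi]$. Sum the second form of (6) over $a\ne b$, and use $\sum_av_{ab}^+\ge\rho(b,\cdot)$, to get
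$$G_t\le CI_t/q+C\,\mathbb E_t\Psi_\lambda.\tag{7}$$
The first form of (6) gives $c\,\mathbb E_tw_\lambda\le I_t/q+X_t(a)$ for each $a\ne b$. Of any two distinct actions, at least one differs from $b$. Hence
$$c\,\mathbb E_tw_\lambda\le I_t/q+X_t(a)+X_t(a')\qquad\text{for all }a\ne a'.\tag{8}$$

### A.2. Upper Bounds

Average (7) over $t=\tau,\dots,\tau+\ell-1$. By (5) and the supermartingale property,
$$\mathbb EG_{\tau+\ell}\le\frac{C}{\ell q}\,\mathbb EG_\tau+C\,\mathbb E[\Psi_{r(q)};\ \tau<\infty].\tag{9}$$

**Proof of the upper bound in Theorem 1.** For large $n$, take $\tau=\ell=n$ and $q=8C/n$ in (9). This gives $\mathbb EG_{2n}\le\frac18\mathbb EG_n+C'r_n^2$. Since $r_n\le2r_{2n}$,
$$\frac{\mathbb EG_{2n}}{r_{2n}^2}\le\frac12\cdot\frac{\mathbb EG_n}{r_n^2}+4C'.$$
Iterate along powers of two and use the monotonicity of $\mathbb EG_n$. It follows that
$$\mathbb EG_n\le Cr_n^2\quad\text{for all }n\ge1.\tag{10}$$
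Finally, $L_n\le\mathbb EG_{n-1}+\mathbb ES_n\le(1+H)\,\mathbb EG_{n-1}\le Cr_n^2$. ∎

**Proof of Theorem 2.** Let $L^{(j)}$ be the loss of the $j$th agent in the chain. Since imitation is possible, $L^{(j)}$ is nonincreasing, and $L^{(1)}\le G_0$.

Fix $a\ne b$. Agent $j+1$ can imitate agent $j$, except that on seeing $b$ she chooses $a$ with the probability given by the test in (2). Her gain over pure imitation is at most $L^{(j)}-L^{(j+1)}$. Summing (6) over all ordered pairs gives
$$L^{(j)}\le C\big(L^{(j)}-L^{(j+1)}\big)/q+Cr(q)^2.$$
Averaging over $j=k,\dots,2k-1$ gives $L^{(2k)}\le CL^{(k)}/(kq)+Cr(q)^2$. The iteration in the previous proof now applies. ∎

### A.3. Counting Switches

**Proof of Theorem 3.** Write $N=N_T$, $\lambda=r_{2T}$, $\mu=r_{2T'}\le\lambda$, $w=w_\lambda$, and $\Psi=\Psi_\mu$. Let $\Lambda_k=\mathbb EG_{\tau_k}$, which is nonincreasing in $k$. Since $\tau_2>T$, (10) gives
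$$\Lambda_k\le C\lambda^2\quad\text{for }k\ge2.\tag{11}$$

*Step 1: each switch is charged to the budget.* Let $\sigma=\tau_j<\infty$. Apply (8) with $q=1/(2T)$ and the actions $a_{\sigma-1}\ne a_\sigma$, at each date $t=\sigma,\dots,\sigma+T-1$. For either of these actions, $\mathbb E_\sigma X_t(a)=X_\sigma(a)+G_\sigma-\mathbb E_\sigma G_t$. Averaging over the $T$ dates gives
$$c\,\mathbb E_\sigma w\le X_\sigma(a_{\sigma-1})+X_\sigma(a_\sigma)+2\,\mathbb E_\sigma\sum_{t=\sigma}^{\sigma+T-1}(I_t+\Delta_t).$$
For $j>k$, these windows are disjoint and begin no earlier than $\tau_k+2$. Sum over $j>k$ and use (5) to obtain $\mathbb E[w\,(N-k)^+]\le C\Lambda_k$. In particular,
$$\mathbb E[w;\ N\ge2k]\le C\Lambda_k/k.\tag{12}$$

*Step 2: many switches leave little budget.* Since $\tau_{4k}\ge\tau_{2k}+2kT$, apply (9) with $\tau=\tau_{2k}$, $\ell=2kT$, and $q=1/(2T')$. This gives
$$\Lambda_{4k}\le\frac{CT'}{kT}\Lambda_k+C\,\mathbb E[\Psi;\ N\ge2k].$$
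For any $\theta>0$, we have $\Psi\le w/\theta+\Psi\mathbf 1\{w<\theta\Psi\}$. Take $\theta=C_1/k$ and $k\ge\bar k:=\lceil KC_1T'/T\rceil$, where $C_1\ge2$ is a large constant. Then $K\theta\le1$, and (12) yields
$$\Lambda_{4k}\le\tfrac1{32}\Lambda_k+C\,\mathbb E[\Psi;\ w<\theta\Psi].\tag{13}$$

*Step 3: a volume estimate.* Let $\phi_h=|y_h|e^{-|y_h|/\mu}$, and note that $\phi_h\le\mu$. At a given state, let $h$ maximize $\phi_h$ and let $h'$ index the nearest hyperplane. Then $\Psi\le K\phi_h$. If $w<\theta\Psi$, then $w<\lambda$, so $w=z^2/\lambda$ and
$$y_{h'}^2<K\theta\lambda\,\phi_h.$$
There are three kinds of contribution to $\mathbb E[\Psi;\ w<\theta\Psi]$.

- If $h'=h$, then $\phi_h\le|y_h|\le K\theta\lambda$. The contribution is at most $C\theta^2\lambda^2$.
- If the hyperplanes are not parallel, integrate first over $y_{h'}$. The contribution is at most $C(\theta\lambda)^{1/2}\int\phi_h^{3/2}\,dy_h\le C(\theta\lambda)^{1/2}\mu^{5/2}$.
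- If they are parallel and distinct, then $|y_h|$ is at least half the distance between them, so $\phi_h\le C\mu^2$. The contribution is at most $C\mu^2(\theta\lambda\mu^2)^{1/2}\le C(\theta\lambda)^{1/2}\mu^{5/2}$.

The last term in (13) is therefore at most $C(\lambda^2k^{-2}+\lambda^{1/2}\mu^{5/2}k^{-1/2})$. This expression falls by a factor of at most $16$ when $k$ is quadrupled. Iterating (13) from $\bar k$, and using (11) and monotonicity, gives
$$\Lambda_k\le C\big(\bar k^2\lambda^2k^{-2}+\lambda^{1/2}\mu^{5/2}k^{-1/2}\big).\tag{14}$$
By (11), this also holds for $2\le k<\bar k$.

*Step 4: from budgets to probabilities.* For $x>0$, (12) implies
$$\mathbb P(N\ge2k)\le Cx+\frac{C\Lambda_k}{k\,x\min\{1,x/\lambda\}}.$$
Take $x=(\lambda\Lambda_k/k)^{1/3}$, letting $x\downarrow0$ if $\Lambda_k=0$. By (11), $x\le C\lambda$, so $\mathbb P(N\ge2k)\le C(\lambda\Lambda_k/k)^{1/3}$. With (14), for integers $k\ge2$,
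$$\mathbb P(N\ge2k)\le C\bar k^{2/3}\lambda/k+C\lambda^{1/2}\mu^{5/6}k^{-1/2}.$$
The theorem follows because $\bar k^{2/3}\le CT'/T$. ∎

### A.4. Few Switches Carry Little Information

**Proof of Lemma 2.** Let $x(\omega)=\mathbb P(\mathcal E,\ a_n=a\mid\omega)$. Let $\nu$ be the first date at which one of the caps $k_i$ is exceeded, or $n$ if this does not happen by date $n$. Write $\pi_t(b)$ for the probability that $a_t=b$, given the earlier actions and $\omega$. At each history this is the power of a test. Hence $x$ is locally Lipschitz, and it suffices to bound its directional derivatives almost everywhere.

Fix a unit direction, and a state at which these finitely many powers are differentiable and obey (3). A dot denotes the directional derivative. All probabilities in this proof are conditional on that state. A power that vanishes there has zero derivative, so
$$|\dot x|\le\mathbb E\Big|\sum_{t\le\nu}Z_t\Big|,\qquad Z_t=\frac{\dot\pi_t(a_t)}{\pi_t(a_t)}.$$
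The $Z_t$ are martingale differences, because $\sum_b\dot\pi_t(b)=0$. Put $q_i=1/(2T_i)$.

*Step 1: unlikely actions are seldom observed.* I claim that for $i<m$,
$$\mathbb E\,\#\{t\le\nu:\ \pi_t(a_t)\le q_i\}\le Ck_i.\tag{15}$$
At most $k_i+1$ of the $T_i$-separated switches $\tau_j$ occur by date $\nu$. Apart from these dates and date $1$, there are two kinds of date to count.

The first kind lies in a window $(\tau_j,\tau_j+T_i]$. There are at most $(k_i+1)T_i$ dates in such windows, and each is known to be in a window one period ahead. Each is counted with conditional probability at most $|A|q_i$.

The second kind lies outside the windows and is not a switch. For such a date to be counted, repeating the previous action must have had probability at most $q_i\le1/2$. A switch was then at least as likely, and it would have been one of the $\tau_j$. So the expected number of such dates is at most $k_i+1$. This proves (15).

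*Step 2: the rarest actions.* Split $Z_t=Z_t'+Z_t''$, where $Z_t''=Z_t\mathbf 1\{\pi_t(a_t)\le q_m\}$. Center each part at its conditional mean; the two means sum to zero. By (3) and the monotonicity of $q/r(q)$,
$$\pi_t(b)\le q_m\quad\Longrightarrow\quad|\dot\pi_t(b)|\le Cq_m2^m.\tag{16}$$
Since $nq_m\le1$, the sum of the centered $Z_t''$ has expected absolute value at most $C2^m$.

*Step 3: the other actions.* The sum of the centered $Z_t'$ has variance at most
$$\mathbb E\sum_{t\le\nu}\ \sum_{b:\ \pi_t(b)>q_m}\frac{\dot\pi_t(b)^2}{\pi_t(b)}.$$
If $q_{i+1}<\pi_t(b)\le q_i$, then (3) bounds the summand by $C4^i\pi_t(b)$. By (15), these summands total at most $C\sum_{i<m}4^ik_i$.

If instead $\pi_t(b)>q_0=1/2$, the summand is at most $2|A|\sum_{b'\ne b}\dot\pi_t(b')^2$. Each term with $\pi_t(b')>q_m$ is dominated by a summand already counted. By (16), the remaining terms total at most $Cnq_m^24^m\le C4^m$.

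The Cauchy–Schwarz inequality completes the proof. ∎

### A.5. The Lower Bound

**Proof of the lower bound in Theorem 1.** The hyperplanes cut $\Omega$ into open cells, each with a unique optimal action. No action is optimal everywhere, so two adjacent cells have different optimal actions. Choose a small closed ball in $\Omega$, centered on their common face, that meets no other hyperplane. Let $e$ be a unit normal to the face, $y$ the corresponding signed distance, and $a$ the optimal action on the side $y>0$.

Let $\mathcal E$ and $x$ be as in Lemma 2 and its proof. Suppose $x$ is $1/(4\epsilon)$-Lipschitz, with $\epsilon$ small. Consider states $\omega$ in the concentric ball of half the radius with $0<y(\omega)<\epsilon$, and let $\omega'=\omega-2\epsilon e$. Action $a$ is wrong at $\omega'$, and
$$\mathbb P(a_n\ne a\mid\omega)+\mathbb P(\mathcal E^c\mid\omega)+\mathbb P(a_n=a\mid\omega')\ \ge\ 1-x(\omega)+x(\omega')\ \ge\ \tfrac12.$$
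These states $\omega$ have volume at least $c\epsilon$, and $f$ is bounded below on the ball. Integrating gives a constant $c_0>0$ such that
$$M_n+\mathbb P(\mathcal E^c)\ge c_0\epsilon.\tag{17}$$

It remains to choose the caps. Take an integer $j$ and a number $B\ge4$, both to be fixed below. Define
$$\eta_i=2^{\,i/2-(5/6)\max\{i,j\}},\qquad \epsilon=\frac{2^{-m}}{B},\qquad k_i=B^{3/2}3^{m-i}+\frac{\eta_i}{4^i\epsilon^2}.$$
Note that $\eta_i\le1$ and $\sum_{i\ge0}\eta_i^{1/2}\le C2^{-j/6}$. It follows that
$$\epsilon^2\Big(4^m+\sum_{i<m}4^ik_i\Big)\le B^{-2}+3B^{-1/2}+C2^{-j/6}.\tag{18}$$
Apply Theorem 3 with $T=T_i$ and $T'=T_{\max\{i,j\}}$, and sum over $i<m$:
$$\mathbb P(\mathcal E^c)\le C\sum_{i<m}\Big(\frac{T_j2^{-i}}{k_i}+\frac{\eta_i2^{-i}}{\sqrt{k_i}}\Big)\le C\epsilon\big(T_jB^{-1/2}+2^{-j/6}\big).\tag{19}$$

The constants in (18) and (19) do not depend on $j$, $B$, or $n$. Choose $j$ large, and then $B$ large. By (18) and Lemma 2, $x$ is $1/(4\epsilon)$-Lipschitz. By (19), $\mathbb P(\mathcal E^c)\le c_0\epsilon/2$. Now (17) gives $M_n\ge c_0\epsilon/2\ge cr_n$. ∎

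## B. Applications

**Half-space tests.** Let $y_{ab}(\omega)=e\cdot\omega-\kappa$, with $\|e\|=1$. Marginals of a log-concave density are log-concave (Prékopa, 1973). So $-e\cdot\xi$ has a log-concave density $g_e$, with distribution function $F_e$. The function $J=g_e\circ F_e^{-1}$ is positive and concave on $(0,1)$, because $J'=(\log g_e)'\circ F_e^{-1}$. Hence $r^e(q):=q/J(q)$ is nondecreasing.

The test $\mathbf 1\{e\cdot s-\kappa\ge-F_e^{-1}(q)\}$ has power $\pi=F_e(F_e^{-1}(q)+y)$. As a function of $y$, $\log\pi$ is concave, with slope $1/r^e(q)$ at zero. This gives the first inequality in (2), with $r^e$ in place of $r$. While $q\le\pi<2q$, concavity of $J$ gives $\pi'=J(\pi)\ge(2q-\pi)/r^e(q)$. Integrating gives the second inequality. Both inequalities remain true if $r^e$ is replaced by a larger function.

**Proof of Proposition 1.** By symmetry, both directions give the same $J$, which is nondecreasing on $(0,1/2]$. Set $r(q)=q/J(q)$ for $q\le1/2$, and $r(q)=r(1/2)$ otherwise. The hazard rate is unbounded, so $r(q)\to0$ as $q\to0$. Thus $r$ is a rate, and the half-space tests give (2).

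A log-concave location family has monotone likelihood ratios. By the Neyman–Pearson lemma, every power function satisfies
$$\pi(\omega\pm h)\le F\big(F^{-1}(\pi(\omega))+h\big)\quad\text{for }h>0.$$
Hence $\pi$ is Lipschitz, and $|\pi'|\le J(\pi)\le\pi/r(\pi)$ almost everywhere on $\{0<\pi<1\}$. Elsewhere $\pi'=0$ almost everywhere. So the rate is sharp.

It remains to compare $r_n$ with $\gamma_n$. Integrating the probability that exactly one of $n$ noise terms exceeds a given level,
$$\gamma_n=\int_0^1n(1-q)^{n-1}\frac{q}{J(q)}\,dq.$$
The range $[1/(2n),1/n]$ contributes at least $cr_n$. The range $(0,1/2]$ contributes at most $Cr_n$, since $r(q)\le r_n\max\{1,nq\}$. On $(1/2,1)$ we have $J(q)\ge2(1-q)J(1/2)$, so that range contributes at most $C2^{-n}\le Cr_n$. Thus $\gamma_n\asymp r_n$, and Theorem 1 applies. ∎

**Proof of Proposition 2.** Let $\beta=1-1/p$ and $r(q)=C_2(1+\log(1/q))^{-\beta}$, where $C_2$ is a large constant. This is a rate.

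For (2), fix one of the finitely many normals $e$. For small $q$, put $x=-F_e^{-1}(q)>0$. Since $q\le\mathbb P(\|\xi\|\ge x)\le Ce^{-cx^p}$, we have $x\le C(\log(1/q))^{1/p}$. Concavity of $\log F_e$ gives
$$\frac1{r^e(q)}\ge\frac{\log F_e(0)-\log q}{x}\ge c\,(\log(1/q))^\beta.$$
For the other $q\le1/2$, use $r^e(q)\le r^e(1/2)$. So $r^e\le r$ when $C_2$ is large, and the half-space tests give (2).

For (3), let $W=-\log g$. Convexity and the growth bounds, applied on the ball of radius $1+\|s\|$ around $s$, give $\|\nabla W(s)\|\le C(1+\|s\|)^{p-1}$. So $Y=\|\nabla W(\xi)\|^{1/\beta}$ satisfies $\mathbb Ee^{cY}<\infty$ for some $c>0$. Every power function is continuously differentiable, with $\nabla\pi(\omega)=\mathbb E[\psi(\omega+\xi)\nabla W(\xi)]$.

Let $\mathbb E^*$ denote expectation over $\xi$ after reweighting by $\psi(\omega+\xi)/\pi(\omega)$. Two applications of Jensen's inequality give
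$$\frac{\|\nabla\pi\|}{\pi}\le(\mathbb E^*Y)^\beta\le\Big(\frac1c\log\frac{\mathbb Ee^{cY}}{\pi}\Big)^\beta\le\frac{C}{r(\pi)}.$$
The rate is therefore sharp, and Theorem 1 applies. ∎

**Proof of Proposition 3.** After a linear change of variables, the noise is standard normal. Write $v=v_{ab}$. The gradient condition gives $\mathbb P(|v|\le x)\le Cx$, so (4) still holds.

For any polynomial $Q$,
$$\mathbb E\big[Q(s)e^{-\|s\|^2/2}\mid\omega\big]=2^{-d/2}e^{-\|\omega\|^2/4}\ \mathbb E_\xi\,Q\big(\omega/2+\xi/\sqrt2\big).$$
The last factor is a polynomial in $\omega$. The map from $Q$ to that polynomial is triangular with respect to degree, with nonzero diagonal. So $Q$ can be chosen to make it equal $v$.

The function $Q(s)e^{-\|s\|^2/2}$ is bounded. Hence $\psi=\frac12\big(1+cQ(s)e^{-\|s\|^2/2}\big)$ is a test for small $c$. Since $\Omega$ is bounded, its power satisfies $v\pi\ge\frac12(v+c'v^2)$. The test $1-\psi$ does the same for $-v$. So (8) holds with $q=1/2$ and with $v^2$ in place of $w_\lambda$. Step 1 of Section A.3, with $T=1$, then gives
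$$\mathbb E[v^2;\ N_1\ge2k]\le C\Lambda_k/k.$$

With two actions, $G_t\le\mathbb E_t|v|$. For every $\theta>0$, therefore,
$$\Lambda_{2k}\le\mathbb E[|v|;\ N_1\ge2k]\le C\theta^2+\frac{C\Lambda_k}{k\theta}.$$
Taking $\theta=8C/k$ and iterating gives $\Lambda_k\le Ck^{-2}$. Splitting at $|v|=1/k$ then gives $\mathbb P(N_1\ge k)\le C/k$.

Normal information satisfies (3) with $r_n\asymp(\log n)^{-1/2}$, so $4^m\asymp\log n$. Apply Lemma 2 with every cap equal to $B4^m$. Since $N_T\le N_1$ for all $T$, we have $\mathbb P(\mathcal E^c)\le C/(B4^m)$. The Lipschitz constant is at most $C\sqrt B\,4^m$.

The argument for (17) applies near a zero of $v$ in $\Omega$. Use the strip $0<v<c\epsilon$, and translate by $2\epsilon$ against the gradient at that zero. With $\epsilon=c/(\sqrt B\,4^m)$, it gives
$$M_n\ge4^{-m}\big(cB^{-1/2}-CB^{-1}\big).$$
For large $B$, this is at least $c/\log n$. The bound on $L_n$ follows from (4). ∎

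## C. Other Material

**Proof of Lemma 1.** Under an optimal protocol, let
$$V_t=(1-\delta)\,\mathbb E_t\sum_{k\ge1}\delta^{k-1}\rho(a_{t+k},\omega).$$
The continuation is optimal after every history of positive probability. One available continuation has each later agent best respond to $a_1,\dots,a_t$ and her own signal. Hence $0\le V_t\le G_t-I_t$. Also,
$$V_t=(1-\delta)(G_t-I_t+S_{t+1})+\delta\,\mathbb E_tV_{t+1}.$$
Combining the two gives $(1-\delta)S_{t+1}\le\delta(V_t-\mathbb E_tV_{t+1})$. Summing over dates,
$$\mathbb E_t\sum_{k>t}S_k\le\frac{\delta}{1-\delta}V_t\le\frac{\delta}{1-\delta}G_t.\qquad∎$$

**Details on Remark 1.** By date $n$ there are order $\sqrt n$ conditionally independent reports on each coordinate. On a bounded set, a coordinate is a Lipschitz function of the probability of a positive report. Hoeffding's inequality therefore gives an estimate $\hat\omega$ with
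$$\mathbb P(\|\hat\omega-\omega\|>x\mid\omega)\le Ce^{-c\sqrt n\,x^2}.$$
The action that is optimal at $\hat\omega$ has regret at most $C\|\hat\omega-\omega\|$, and has no regret unless $z\le\|\hat\omega-\omega\|$. Since $z$ has a bounded density, its expected regret is $O(n^{-1/2})$. An agent who best responds does at least as well. The reporters have bounded losses and make up a fraction at most $n^{-1/2}$ of the first $n$ agents. The average loss is therefore $O(n^{-1/2})$. ∎
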